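# A Short Proof of an Error Bound for Piecewise Linear Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the $\mathrm L^2$ error bound of Lai and Matamba Messi for their piecewise linear approximation of the Rudin-Osher-Fatemi (ROF) model on the unit square. The discrete minimizer is compared with the averages of the continuous minimizer over overlapping square blocks, and the energy of these averages is bounded by counting overlaps. The proof covers every square integrable datum and every mesh size of the uniform grid, and it gives explicit constants. It uses no second derivatives and no regularity estimate for either minimizer.

## 1 Introduction

The total variation model of Rudin, Osher, and Fatemi [11] restores a noisy image $f\in \mathrm L^2(\Omega)$, $\Omega=(0,1)^2$, by minimizing

$$E^f_\lambda(v):=|Dv|(\Omega)+\frac1{2\lambda}\|v-f\|_2^2,\qquad v\in BV(\Omega)\cap \mathrm L^2(\Omega), \tag{1.1}$$

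where $\lambda>0$. There is exactly one minimizer $u_f$ (cf. [4]). Lai and Matamba Messi [7] approximate it by the piecewise linear interpolant $P_hz_{f,h}$ of the minimizer of a finite difference functional with mesh size $h$. Their main result [7, Theorem 2] is that, for $0<\alpha<1$ and small $h$,

$$\|P_hz_{f,h}-u_f\|_2^2\le K_3\,\omega_2(f,h)+K_4\,h^{(1-\alpha)/2}+K_5\,\|\bar u_f^h-\bar u_f\|_2. \tag{1.2}$$

Here $\omega_2$ is the $\mathrm L^2$ modulus of continuity, $\bar u_f^h$ is the $h^{\alpha/4}$-mollification of a fixed extension $\bar u_f\in BV(\mathbb R^2)$ of $u_f$, and the constants do not depend on $h$. A later paper by the same authors [8] treats bounded data.

Error bounds for the ROF model go back to Wang and Lucier [12] for finite differences and to Bartels [2] for finite elements; see also [3]. The usual proof extends or dilates $u_f$, mollifies it, bounds the second derivatives of the result, and applies Taylor's formula or an interpolation estimate. The minimization problems in [2,3] keep the exact fidelity term. In [7] that term is discretized too, and its error is controlled by a modulus of continuity of $z_{f,h}$. This requires periodic extensions and a study of the discrete problem under translations.

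The work closest to ours is that of Nochetto and Salgado [10]. They avoid mollification by averaging over squares of side $h$, and they treat the boundary by a homothety. Their argument estimates the two partial derivatives separately. It therefore controls the anisotropic variation $\int|\partial_1v|+|\partial_2v|$, whereas (1.1) involves the Euclidean norm of the gradient. We widen their squares to blocks of $m\times m$ cells. The Euclidean norm then costs only a factor $(1+1/m)^2$.

The proof has three steps. (**1**) We bound the norm, the discrete variation and the approximation error of the block averages (Lemma 1). (**2**) The case $m=1$ of that lemma controls the sampling of $f$ (Lemma 2), so no regularity of $z_{f,h}$ is needed. (**3**) Adding the convexity inequalities of the two problems gives an error bound with absolute constants (Theorem 1). The bound (1.2) follows by choosing $m$ (Theorem 2). The extension and the mollifier enter only at this last point, because they occur in the statement.

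## 2 Preliminaries and Notations

This section fixes the notation and recalls the scheme of [7].

### 2.1 Basic notations

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $\mathrm L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm. For $v\in\mathrm L^2(\Omega)$, let

$$\omega_2(v,t):=\sup_{|\eta|\le t}\|v(\cdot+\eta)-v\|_{\mathrm L^2(\Omega\cap(\Omega-\eta))}.$$

This quantity tends to $0$ with $t$, and $v\in\mathrm{Lip}(\beta,\mathrm L^2(\Omega))$ means that it is $O(t^\beta)$. Since $\Omega$ is convex, splitting $\eta$ into five equal steps gives $\omega_2(v,5t)\le5\,\omega_2(v,t)$.

We use one textbook theorem on functions of bounded variation [1, Theorem 3.9]: for each $v\in BV(\Omega)$ there are $v_j\in C^\infty(\Omega)$ such that

$$v_j\to v\ \text{ in }\mathrm L^1(\Omega),\qquad \int_\Omega|\nabla v_j|\to|Dv|(\Omega). \tag{2.1}$$

### 2.2 The discrete ROF functional

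Let $n\ge1$ be an integer, $h=1/n$, and $I=\{0,\dots,n\}^2$. The grid points are $ha$, $a\in I$. Cutting each grid square along its Northwest-Southeast diagonal gives a triangulation $\Delta_h$. We equip $\mathbb R^I$ with the inner product $\langle y,y'\rangle_h=h^2\sum_a y_ay'_a$ and its norm $|\cdot|_h$. The datum is sampled by

$$(Q_hf)_a:=\frac1{h^2}\int_{\Omega_a}f,\qquad \Omega_a:=\Omega\cap\big(ha+[-h/2,h/2]^2\big).$$

As in [7], the factors $h^2$ and $1/h^2$ are used at all grid points, including those on the boundary. The discrete total variation is

$$J_h(y):=\frac h2\sum_{0\le i,j<n}\left(\left|\begin{pmatrix}y_{i+1,j}-y_{i,j}\\ y_{i,j+1}-y_{i,j}\end{pmatrix}\right|+\left|\begin{pmatrix}y_{i+1,j+1}-y_{i,j+1}\\ y_{i+1,j+1}-y_{i+1,j}\end{pmatrix}\right|\right).$$

The vector $z_{f,h}\in\mathbb R^I$ is the minimizer of the strictly convex, coercive functional

$$E^f_{\lambda,h}(y):=J_h(y)+\frac1{2\lambda}|y-Q_hf|_h^2 .$$

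### 2.3 Embedding operators

Let $\phi_a$ be the hat function of $\Delta_h$ at $ha$, and set

$$P_hy:=\sum_a y_a\phi_a,\qquad C_hy:=\sum_a y_a\mathbb 1_{\Omega_a}.$$

Computing the gradient on each triangle gives $J_h(y)=|DP_hy|(\Omega)$.

Each operator $T\in\{P_h,C_h\}$ has the form $Ty=\sum_a y_a\psi_a$, where

$$\psi_a\ge0,\qquad \sum_a\psi_a=1\ \text{ a.e.},\qquad \int_\Omega\psi_a\le h^2,\qquad \psi_a=0\ \text{ outside } ha+[-h,h]^2. \tag{2.2}$$

Jensen's inequality gives $(Ty)^2\le\sum_a y_a^2\psi_a$. Hence $T$ and its adjoint $T^*:\mathrm L^2(\Omega)\to\mathbb R^I$ satisfy

$$\|Ty\|_2\le|y|_h,\qquad |T^*v|_h\le\|v\|_2. \tag{2.3}$$

Directly from the definitions, $Q_h=C_h^*$.

## 3 A block averaging operator

Fix an integer $1\le m\le n$, and cut $\Omega$ into square *cells* of side $k=1/(n+m)$. There is exactly one block of $m\times m$ cells for each grid point, namely

$$W_a:=ka+(0,t)^2\subset\Omega,\qquad t:=mk,\quad a\in I.$$

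We define

$$(A_mv)_a:=\frac1{t^2}\int_{W_a}v .$$

For $m=1$ these are, up to a normalizing factor, the nodal values used in [10, Section 4.1]. Note that

$$\frac ht=\frac{1+mh}{m},\qquad \frac h2\le t\le mh,\qquad ha=ka+t\,ha\in\overline{W_a}. \tag{3.1}$$

**Lemma 1** *Let $v\in\mathrm L^2(\Omega)$ and $\kappa:=(1+mh)^2(1+1/m)^2$. Then*

$$|A_mv|_h\le(1+mh)\|v\|_2, \tag{3.2}$$

$$J_h(A_mv)\le\kappa\,|Dv|(\Omega)\qquad\text{if } v\in BV(\Omega), \tag{3.3}$$

$$\|TA_mv-v\|_2\le30\,\omega_2(v,mh)\qquad\text{for } T\in\{P_h,C_h\}. \tag{3.4}$$

*Proof* Put $w=A_mv$. We have $w_a^2\le t^{-2}\int_{W_a}v^2$, and each cell lies in at most $m^2$ blocks. Thus $|w|_h\le(mh/t)\|v\|_2$, which is (3.2).

Since $A_m$ is continuous on $\mathrm L^1(\Omega)$, (2.1) allows us to assume in (3.3) that $v$ is smooth. Consider the grid square with lower left corner $ha$. The blocks of its four corners all lie in $R_a:=ka+(0,t+k)^2\subset\Omega$, a square of $(m+1)\times(m+1)$ cells. If $hb$ and $h(b+e_l)$ are adjacent corners, with $e_l$ a coordinate vector, then

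$$w_{b+e_l}-w_b=\frac1{t^2}\int_0^k\!\!\int_{W_b+se_l}\partial_lv\,dx\,ds=\frac k{t^2}\int_{R_a}\theta_l\,\partial_lv\,dx,$$

where $\theta_l:=k^{-1}\int_0^k\mathbb 1_{W_b+se_l}\,ds$ takes values in $[0,1]$. Apply this to the horizontal and the vertical edge of either triangle of the grid square. As $k\le h$, on that triangle we get

$$|\nabla P_hw|=\frac k{ht^2}\left|\int_{R_a}(\theta_1\partial_1v,\ \theta_2\partial_2v)\,dx\right|\le\frac1{t^2}\int_{R_a}|\nabla v|.$$

Each grid square has area $h^2$, and each cell lies in at most $(m+1)^2$ of the squares $R_a$. Therefore $J_h(w)\le(h/t)^2(m+1)^2\int_\Omega|\nabla v|$, which is (3.3).

Finally, if $\psi_a(x)\ne0$, then $W_a\subset x+[-3t,3t]^2$ by (2.2) and (3.1). By Jensen's inequality, for almost every $x\in\Omega$,

$$\begin{aligned}|Tw(x)-v(x)|^2&\le\sum_a\frac{\psi_a(x)}{t^2}\int_{W_a}|v(\xi)-v(x)|^2\,d\xi\\ &\le\frac1{t^2}\int_{[-3t,3t]^2}\mathbb 1_\Omega(x+\eta)\,|v(x+\eta)-v(x)|^2\,d\eta .\end{aligned}$$

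Integrating in $x$ and using $3\sqrt2<5$ gives $\|Tw-v\|_2\le6\,\omega_2(v,5t)\le30\,\omega_2(v,mh)$. □

The continuous functional, evaluated at $P_hy$, pairs $y$ with $P_h^*f$. The discrete functional pairs $y$ with $Q_hf$. These two vectors are close because both are close to $A_1f$.

**Lemma 2** *For every $f\in\mathrm L^2(\Omega)$,*

$$|P_h^*f-Q_hf|_h^2\le12h\|f\|_2^2+240\|f\|_2\,\omega_2(f,h). \tag{3.5}$$

*Proof* Let $T\in\{P_h,C_h\}$. We expand the square and use (2.3), then (3.2) and (3.4) with $m=1$:

$$\begin{aligned}|T^*f-A_1f|_h^2&\le\|f\|_2^2+(1+h)^2\|f\|_2^2-2(f,TA_1f)\\ &=(2h+h^2)\|f\|_2^2+2(f,f-TA_1f)\\ &\le3h\|f\|_2^2+60\|f\|_2\,\omega_2(f,h).\end{aligned}$$

Since $Q_h=C_h^*$, the triangle inequality gives (3.5). □

## 4 Approximation of the continuous ROF model

We first recall a standard consequence of convexity. Let $\Phi$ be a function on a real inner product space such that $\Phi-\|\cdot\|^2$ is convex. If $x$ minimizes $\Phi$, then

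$$\|x'-x\|^2\le\Phi(x')-\Phi(x)\qquad\text{for all }x'. \tag{4.1}$$

Indeed, for $0<s<1$,

$$0\le\Phi\big(x+s(x'-x)\big)-\Phi(x)\le s\big(\Phi(x')-\Phi(x)\big)-s(1-s)\|x'-x\|^2,$$

and it suffices to divide by $s$ and let $s\to0$. We shall add the inequalities (4.1) for the continuous and the discrete problem, a customary device for variational inequalities (cf. [5] and [3, Section 4]).

**Theorem 1** *Let $f\in\mathrm L^2(\Omega)$, $\lambda>0$ and $h=1/n$. For every integer $1\le m\le n$,*

$$\|P_hz_{f,h}-u_f\|_2^2\le14\Big(mh+\frac1m\Big)\|f\|_2^2+60\|f\|_2\,\omega_2(u_f,mh)+240\|f\|_2\,\omega_2(f,h). \tag{4.2}$$

*Proof* Write $u=u_f$, $z=z_{f,h}$, $w=A_mu$, and

$$G(v):=2\lambda|Dv|(\Omega)+\|v\|_2^2,\qquad G_h(y):=2\lambda J_h(y)+|y|_h^2 .$$

By Section 2.3 and Lemma 1, respectively,

$$G(P_hz)\le G_h(z),\qquad G_h(w)\le\kappa\,G(u). \tag{4.3}$$

Expanding the fidelity terms shows that $u$ minimizes $G-2(f,\cdot)$ and that $z$ minimizes $G_h-2\langle Q_hf,\cdot\rangle_h$. Hence, by (4.1),

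$$\begin{aligned}\|P_hz-u\|_2^2&\le G(P_hz)-G(u)+2(f,u-P_hz),\\ |w-z|_h^2&\le G_h(w)-G_h(z)-2\langle Q_hf,w-z\rangle_h .\end{aligned}$$

We add these inequalities, use (4.3), and write $u-P_hz=(u-P_hw)+P_h(w-z)$:

$$\begin{aligned}\|P_hz-u\|_2^2&\le(\kappa-1)G(u)+2(f,u-P_hw)+2\langle P_h^*f-Q_hf,w-z\rangle_h-|w-z|_h^2\\ &\le(\kappa-1)G(u)+2\|f\|_2\|u-P_hw\|_2+|P_h^*f-Q_hf|_h^2 .\end{aligned}$$

The last two terms are bounded by (3.4) and (3.5). For the first, (4.1) with $x=u$ and $x'=0$ gives

$$G(u)\le2(f,u)-\|u\|_2^2\le\|f\|_2^2 .$$

It remains to collect the multiples of $\|f\|_2^2$. With $\delta=mh+1/m$, we have $h\le\delta/2$ and $\sqrt\kappa=1+\delta+h\le4$. Thus $\kappa-1+12h\le5(\delta+h)+12h\le14\delta$. □

We now deduce the theorem of Lai and Matamba Messi. Let $\rho$ be the standard mollifier on $\mathbb R^2$, and let $\rho_\epsilon=\epsilon^{-2}\rho(\cdot/\epsilon)$.

**Theorem 2** *Let $f\in\mathrm L^2(\Omega)$, $\lambda>0$ and $0<\alpha<1$. Let $\bar u_f\in\mathrm L^1(\mathbb R^2)$ be any extension of $u_f$, and set $\bar u_f^h=\rho_\epsilon*\bar u_f$ with $\epsilon=h^{\alpha/4}$. Then (1.2) holds for every $h=1/n$, with*

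$$K_3=240\|f\|_2,\qquad K_4=42\|f\|_2^2+60M\|f\|_2,\qquad K_5=120\|f\|_2,$$

*where $M=\|\nabla\rho\|_{\mathrm L^2(\mathbb R^2)}\|\bar u_f\|_{\mathrm L^1(\mathbb R^2)}$.*

*Proof* Take $m=\lfloor h^{-1/2}\rfloor$, so that $mh\le\sqrt h$ and $1/m\le2\sqrt h$. Then (4.2) gives

$$\|P_hz_{f,h}-u_f\|_2^2\le42\sqrt h\,\|f\|_2^2+60\|f\|_2\,\omega_2(u_f,\sqrt h)+240\|f\|_2\,\omega_2(f,h). \tag{4.4}$$

By Young's inequality for convolutions, $\|\nabla\bar u_f^h\|_{\mathrm L^2(\mathbb R^2)}\le M\epsilon^{-2}=Mh^{-\alpha/2}$. Consequently,

$$\omega_2(u_f,\sqrt h)\le\omega_2(u_f-\bar u_f^h,\sqrt h)+\omega_2(\bar u_f^h,\sqrt h)\le2\|\bar u_f^h-\bar u_f\|_2+Mh^{(1-\alpha)/2}.$$

Insert this in (4.4) and use $\sqrt h\le h^{(1-\alpha)/2}$. □

The next statement contains [7, Corollary 1]. Its rate has the same order as those obtained for other discretizations in [2,12].

**Corollary 1** *For every $f\in\mathrm L^2(\Omega)$, $\|P_hz_{f,h}-u_f\|_2\to0$ as $h\to0$. If both $f$ and $u_f$ belong to $\mathrm{Lip}(\beta,\mathrm L^2(\Omega))$ for some $0<\beta\le1$, then $\|P_hz_{f,h}-u_f\|_2^2=O(h^{\beta/(1+\beta)})$.*

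*Proof* Every term on the right of (4.4) tends to $0$. For the rate, take $m=\lfloor h^{-\beta/(1+\beta)}\rfloor$ in (4.2). □

*Remark 1* The paper [7] also proves that a projected gradient algorithm computes $z_{f,h}$. This is independent of the error bound. It follows from the classical argument for gradient projection (cf. [6,9]), which we recall without any claim of novelty.

Set $(By)_\sigma=h\nabla P_hy|_\sigma$ for each triangle $\sigma\in\Delta_h$, and use unweighted Euclidean norms. A grid edge lies in at most two triangles and a grid point on at most four grid edges, so $|By|^2\le16|y|^2$. With $d=Q_hf$ and $\mu=\lambda/(2h)$, the vector $z_{f,h}$ minimizes $\mu\sum_\sigma|(By)_\sigma|+\frac12|y-d|^2$. Let $\pi$ be the projection onto $\mathcal K=\{p:|p_\sigma|\le1\text{ for all }\sigma\}$. The algorithm is

$$y_j=d-\mu B^{\top}p_j,\qquad p_{j+1}=\pi\big(p_j+(\tau/\mu)By_j\big).$$

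Let $\bar p$ minimize $|d-\mu B^\top p|^2$ over $\mathcal K$, and put $\bar y=d-\mu B^\top\bar p$. Optimality says that $\bar p$ maximizes $p\cdot B\bar y$ over $\mathcal K$. Hence $\bar p$ is a fixed point of the iteration. Moreover, $B^\top\bar p$ is a subgradient of $\sum_\sigma|(By)_\sigma|$ at $\bar y$, so $\bar y=z_{f,h}$. Since $\pi$ is nonexpansive, $r_j=p_j-\bar p$ satisfies

$$|r_{j+1}|^2\le|r_j-\tau BB^\top r_j|^2\le|r_j|^2-2\tau(1-8\tau)|B^\top r_j|^2 .$$

For $0<\tau<1/8$, summing over $j$ shows that $y_j-z_{f,h}=-\mu B^\top r_j\to0$.
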